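# Guaranteed Profits in Credence Goods Markets

Claude

*Autonomous unpublished manuscript*

**Abstract.** An expert posts prices and designs a diagnostic experiment, whose result he can manipulate unless he is monitored. We ask what profit he can guarantee if he cannot select the equilibrium that follows. With two problem types, we compute this guarantee in closed form at every credibility level. Monitoring with probability at most one half adds nothing to it. Above one half, it is optimal either to stay silent, to offer a discount, or to sell one treatment below cost, and the guarantee can jump. At high credibility, an expert who maximizes his worst-equilibrium profit leaves the client a positive surplus in that equilibrium. With finitely many problem types and credibility close to one, it is optimal to price the most serious treatment at an expectile of the client's loss. Finally, if contracts may depend on the report, use lotteries and burn money, a minimax formula gives the guarantee for every finite market.

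**Keywords:** Credence Goods, Credibility, Equilibrium Selection, Loss Leaders

**JEL Code:** D82, D83, L12

## 1 Introduction

A patient who is told that she needs surgery can rarely check the advice. Regulators therefore monitor what experts tell their clients. Whether this helps the client depends on how the expert adjusts his prices.

Hu and Lei (2023b) study this question with a minor and a serious problem. The expert posts prices and designs an experiment. With probability $\chi$, his *credibility*, he must report its result. Otherwise he reports what he likes. In the expert-preferred equilibrium, profit is continuous in $\chi$. Above a threshold $\chi^*$, the expert recommends the serious treatment whenever he is unmonitored, and the client gets nothing.

The same prices and experiment also admit an equilibrium without trade. If the client expects the unmonitored expert to misreport in both directions, she rejects both recommendations. The expert is then indifferent between reports, so her expectation can be correct. A small price cut does not remove this equilibrium.

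This paper asks what the expert can *guarantee*: which prices and experiment maximize his profit in the worst equilibrium that follows? With two problem types we give a complete answer (Propositions 1 and 2), which also determines all his perfect Bayesian equilibrium payoffs. It differs from the expert-preferred solution in three ways.

First, the expert may sell one treatment below cost. The loss, which can be arbitrarily small, ensures that he never lies toward that treatment. This protects the meaning of the other recommendation. Either treatment can be the loss leader.

Second, pricing power no longer makes profit continuous in credibility.

Third, monitoring can benefit the client (Proposition 3). In an example where she gets nothing at any $\chi$ under expert-preferred selection, her surplus is positive on $(1/2,1)$ and is highest at $\chi=3/4$.

We then go beyond two types. For price lists, we find the exact guarantee when credibility is close to one (Proposition 4). For richer contracts, we find it at every credibility level (Proposition 5). With two types, these contracts can guarantee the expert-preferred value if and only if $\chi\ge\chi^*$.

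### 1.1 Literature

The study of credence goods goes back to Darby and Karni (1973); Dulleck and Kerschbamer (2006) survey it. Our game is that of Hu and Lei (2023b), and the environment with many types is from Hu and Lei (2023a). Both papers select the expert-preferred equilibrium.

The model of credibility is due to Lipnowski, Ravid and Shishkin (2022); see also Min (2021). The closest work on selection is Lipnowski, Ravid and Shishkin (2024). For fixed preferences, they define the sender's lowest equilibrium payoff under limited credibility and determine its limit as $\chi\to1$. We compute that payoff at intermediate credibility, with prices chosen by the sender. The step from the guarantee to an interval of equilibrium payoffs follows their full-commitment argument, which they credit to Wu. Iakovlev (2026) studies worst-case equilibria when the receiving party has partial commitment.

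Several of our tools are familiar. Removing a bad equilibrium by making one incentive unconditional is the idea behind Segal (2003) and Winter (2004). Burning money to support communication appears in Austen-Smith and Banks (2000). Eliciting beliefs through a menu goes back to Savage (1971), and expectiles to Newey and Powell (1987). The threshold one half has the same source as the breakdown point of robust statistics.

## 2 Model

Client (she) has a problem $t\in T=\{t_1,\dots,t_N\}$, drawn from a full-support prior $\mu$. Left uncured, problem $t_i$ causes a loss $l_i$. Expert (he) sells treatments $a_1,\dots,a_N$. Treatment $a_j$ costs $c_j$ and cures $t_i$ if and only if $i\le j$. Action $a_0$ is to buy nothing. With $s_i=l_i-c_i$, we assume
$$0\le c_1<\dots<c_N,\qquad 0<s_1<\dots<s_N .$$

At belief $x$, the surplus from $a_j$ is $\pi_j(x)=\sum_{i\le j}x_il_i-c_j$. Let $\pi_0=0$ and $\pi=\max_j\pi_j$. We describe prices $p\in\mathbb R^N_+$ by the margins $r_j=p_j-c_j$, with $r_0=0$. If Client chooses $a_j$, Expert gets $r_j$. Client's expected payoff, relative to buying nothing, is $\pi_j(x)-r_j$.

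The message set $M$ is finite, with $|M|\ge N$. Credibility is $\chi\in(0,1)$, and $\delta=1-\chi$. The timing is as follows.

1. Expert publicly chooses a *plan*: prices $p$ and an experiment $\xi:T\to\Delta M$.
2. With probability $\chi$, Expert is *credible* and the message is drawn from $\xi(\cdot\mid t)$. Otherwise he observes $t$ and chooses the message.
3. Client observes only the message and chooses an action.

### 2.1 Solution concept

**Definition 1.** A *continuation equilibrium* of a plan consists of a strategy $\sigma:T\to\Delta M$ for non-credible Expert, a belief $x_m$ for each message, and a strategy for Client, such that:

1. $x_m$ follows Bayes's rule from $\chi\xi+\delta\sigma$ whenever $m$ is sent with positive probability;
2. Client's response to $m$ is optimal at $x_m$;
3. $\sigma$ uses only messages that maximize Expert's expected payoff $e_m$ from that response.

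Continuation equilibria exist and form a compact set. Let $w(p,\xi)$ be Expert's lowest ex ante payoff among them. His *guarantee* is
$$g_\chi=\sup_{p,\xi}\,w(p,\xi).$$
The supremum need not be attained, so "optimal" means optimal up to an arbitrarily small change in prices.

Call a message *manipulated* if $\sigma$ uses it, and let $e=\max_m e_m$. Let $\xi(m)$ be the probability that the experiment generates $m$. If $\xi(m)>0$, let $x_m^0$ be the posterior that $m$ induces under $\xi$ alone. A manipulated message yields $e$, and any other message that is sent induces $x^0_m$. Expert's ex ante payoff is
$$\delta e+\chi\sum_m\xi(m)e_m. \tag{1}$$
Since Client can buy nothing, $e_m\le\pi(x_m)$. When we construct equilibria for price lists, an unsent message receives the belief and response of some sent message.

Let $S=\sum_i\mu_is_i$ and
$$W_j=\chi S+\delta\,\pi_j(\mu).$$
This is the largest total surplus if non-credible Expert always sells $a_j$.

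## 3 Benchmarks

Until Section 6, $N=2$. A belief is the probability of $t_2$, and the prior is $q$. The likelihood ratio that produces belief $x$ is $L(x)=\frac{x(1-q)}{(1-x)q}$. Define four beliefs by
$$L(\underline q)=\delta,\qquad L(q^-)=\delta/\chi,\qquad L(q^+)=\chi/\delta,\qquad L(\bar q)=1/\delta .$$

To interpret them, take the fully revealing experiment, which sends $m_i$ in state $t_i$. If non-credible Expert always reports $m_2$, that message induces $\bar q$. If he always reports $m_1$, that message induces $\underline q$. If he always lies, $m_1$ induces $q^-$ and $m_2$ induces $q^+$.

Let $k_1=\chi(1-q)$ and $k_2=\chi q$. Then $W_2=k_1s_1+(1-k_1)\pi_2(\bar q)$.

### 3.1 Expert-preferred selection

Hu and Lei (2023b, Proposition 3) show that the expert-preferred value is
$$\mathrm{ev}_\chi=\max\{s_1,W_2\},$$
and $W_2\ge s_1$ if and only if $\chi\ge\chi^*=\frac{(c_2-c_1)-q(l_2-l_1)}{(1-q)(c_2-c_1)}$. We use the following form of their result.

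**Lemma 1.** *No continuation equilibrium of any plan gives Expert more than $\mathrm{ev}_\chi$. Every payoff in $[0,\mathrm{ev}_\chi]$ arises in some continuation equilibrium.*

*Proof.* See Appendix A.1.

### 3.2 Low credibility

The next lemma describes where manipulation can move beliefs. Write $\kappa=\delta/\chi$, $b_m=\xi(m\mid t_1)$ and $d_m=\xi(m\mid t_2)$. For $B\subseteq M$, let $b_B$ and $d_B$ be the sums over $B$, and define $x(B)$ by
$$L(x(B))=\frac{d_B+\kappa}{b_B+\kappa}.$$
This is the average posterior on $B$ when $\sigma$ is supported on $B$. With $1/L(1)=0$, let
$$U_B(\alpha)=\sum_{m\in B}\big(L(\alpha)b_m-d_m\big)^+,\qquad V_B(\beta)=\sum_{m\in B}\big(d_m/L(\beta)-b_m\big)^+ .$$
These measure the manipulation needed to raise all posteriors in $B$ to at least $\alpha$, and to lower them to at most $\beta$. We omit the subscript when $B=M$. Note that
$$\alpha\le q^-\ \Rightarrow\ U_B(\alpha)\le\kappa,\qquad \beta\ge q^+\ \Rightarrow\ V_B(\beta)\le\kappa. \tag{2}$$

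**Lemma 2.** *Let $B\neq\emptyset$ and $0\le\alpha\le\beta\le1$, with $\alpha<1$ and $\beta>0$. Suppose $x(B)\in[\alpha,\beta]$, $U_B(\alpha)\le\kappa$ and $V_B(\beta)\le\kappa$. Then some $\sigma$ supported on $B$ gives every sent message in $B$ a posterior in $[\alpha,\beta]$.*

*Proof.* See Appendix A.2.

**Proposition 1.** *For every $\chi$, $g_\chi\ge\pi(q)$. If $\chi\le1/2$, then $g_\chi=\pi(q)$.*

*Proof.* Prohibitive prices guarantee $0$. If $\pi(q)=\pi_j(q)>0$, let Expert use a one-message experiment, set $r_j=\pi(q)-\varepsilon>0$, and price the other treatment prohibitively. Posteriors average to $q$, so Client strictly prefers $a_j$ after some message. Hence every manipulated message yields $r_j$. So does the experiment's message if it is not manipulated.

If $\chi\le1/2$, then $q^+\le q\le q^-$. By (2), Lemma 2 applies to any experiment with $B=M$ and $\alpha=\beta=q$. Every plan therefore has an uninformative equilibrium, which pays at most $\pi(q)$. ∎

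## 4 Credibility above one half

Now let $\chi>1/2$, so that $\underline q<q^-<q<q^+<\bar q$. Define two *discount values*,
$$D_1=\pi_1(q^-),\qquad D_2=k_1\min\{s_1,\pi_2(q^+)\}+(1-k_1)\,\pi_2(q^+),$$
and two *loss-leader values*,
$$\Lambda_1=k_2\min\{0,\pi_2(q^+)\}+(1-k_2)\,\pi_1(\underline q)\quad\text{if }\pi_2(q^-)<0,$$
$$\Lambda_2=k_1\min\{0,\pi_1(q^-)\}+(1-k_1)\,\pi_2(\bar q)\quad\text{if }\pi_1(q^+)<0 .$$
Set $\Lambda_j=-\infty$ when its condition fails.

**Proposition 2.** *If $N=2$ and $\chi>1/2$, then*
$$g_\chi=\max\{\pi(q),\,D_1,\,D_2,\,\Lambda_1,\,\Lambda_2\}.$$
*Whenever $g_\chi>\pi(q)$, a fully revealing experiment is optimal.*

*Proof.* Sections 4.1 and 4.2 construct the plans. Appendix A.3 shows that no plan does better.

Both parts use only the following properties: $\pi_1$ is affine and strictly decreasing, $\pi_2$ is affine and strictly increasing, and $a_i$ is the unique efficient action for $t_i$. These are preserved when the indices are swapped, so it suffices to argue for index 2. The mirror image of $D_2$ reduces to $D_1$ because $s_2>s_1$.

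### 4.1 Discounts

Suppose $D_2>\pi(q)$. Expert reveals fully and sets
$$r_2=\pi_2(q^+)-\varepsilon,\qquad r_1=\min\{s_1,\pi_2(q^+)\}-\varepsilon .$$
Under any $\sigma$, message $m_2$ induces a belief $x\ge q^+$. There, $a_2$ gives Client at least $\varepsilon$. Treatment $a_1$ gives her less, because $\pi_1(x)<\pi_1(q)<\min\{s_1,\pi_2(q^+)\}$.

So $m_2$ and every manipulated message yield $r_2$. If $m_1$ is not manipulated, it reveals $t_1$ and Client buys $a_1$. Every equilibrium thus pays at least $D_2-\varepsilon$.

### 4.2 Loss leaders

Suppose $\Lambda_2>\pi(q)$, so that $\pi_1(q^+)<0<\pi_2(\bar q)$. Expert reveals fully and sets $r_1=\pi_1(\alpha)<0$ and $r_2=\pi_2(\beta)>0$, where
$$q^-<\alpha<q^+<\beta<\bar q .$$
He can choose $r_1$ within $\varepsilon$ of $\min\{0,\pi_1(q^-)\}$, and $r_2$ within $\varepsilon$ of $\pi_2(\bar q)$. Client buys $a_1$ below $\alpha$, nothing on $(\alpha,\beta)$, and $a_2$ above $\beta$.

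Under any $\sigma$, message $m_1$ induces at most $q^-$ and yields a loss. Message $m_2$ induces at least $q^+$ and yields no loss. Hence $m_1$ is not manipulated in any equilibrium.

The other posteriors then average to $\bar q>\beta$, so $e=r_2$. If $m_2$ is not manipulated, it reveals $t_2$ and also yields $r_2$. Every equilibrium pays $k_1r_1+(1-k_1)r_2\ge\Lambda_2-\varepsilon$.

In the mirror plan, the serious treatment is sold below cost. Non-credible Expert then undertreats the serious problem.

### 4.3 Expert's equilibrium payoffs

**Corollary 1.** *If $N=2$, the set of Expert's perfect Bayesian equilibrium payoffs in the whole game is $[g_\chi,\mathrm{ev}_\chi]$. Moreover, $g_\chi<\mathrm{ev}_\chi$ for every $\chi\in(0,1)$.*

*Proof.* Expert can secure any payoff below $g_\chi$, and Lemma 1 gives the upper bound. Any payoff in the interval is supported by a continuation equilibrium from Lemma 1, with a worst continuation equilibrium after every other plan. Finally, $0$, $\pi_1(q)$, $D_1$ and $\Lambda_1$ are below $s_1$, while $\pi_2(q)$, $D_2$ and $\Lambda_2$ are below $W_2$. ∎

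All four informative plans are needed. Let $q=1/2$, $(l_1,c_1)=(10,4)$ and $(l_2,c_2)=(30,22)$. At $\chi=0.6$, the unique largest term is $\Lambda_1=2.2$. At $\chi=0.7$, it is $D_1=3$. The other two plans appear in the next section.

## 5 Welfare analysis

A *cautious sequence* is a sequence of plans with $w(p,\xi)\to g_\chi$, each paired with a continuation equilibrium that is worst for Expert.

**Proposition 3.** *Let $N=2$. The following hold along every cautious sequence.*

*(i) If $g_\chi>\max\{s_1,\pi(q)\}$, then total surplus converges to $W_2=\mathrm{ev}_\chi$, and Client's payoff converges to $\mathrm{ev}_\chi-g_\chi>0$.*

*(ii) If $\chi\le1/2$ and $\pi_2(q)>s_1$, then Client's payoff converges to $0$.*

*Proof.* See Appendix A.4.

The condition in (i) holds in every market when $\chi$ is close to one, because $D_2\to S$. Under it, Expert's caution destroys no surplus relative to his preferred equilibrium. Everything he gives up goes to Client.

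For example, let $q=1/2$, $(l_1,c_1)=(2,1)$ and $(l_2,c_2)=(14,6)$. Under expert-preferred selection, Expert earns $2+\frac52\chi$ and Client gets zero at every $\chi$. Propositions 1–3 give:

| Credibility | Optimal plan | $g_\chi$ | Client's limit payoff |
|---|---|---|---|
| $(0,\frac12]$ | no information | $2$ | $0$ |
| $(\frac12,\frac34]$ | $a_1$ just below cost | $2+2\chi$ | $\chi/2$ |
| $[\frac34,1)$ | discount on $a_2$ | $2+\frac52\chi-6\delta^2$ | $6\delta^2$ |

The guarantee jumps from 2 to 3 at one half. Both players strictly gain from more monitoring on $(\frac12,\frac34]$. A regulator who cares only about Client chooses $\chi=3/4$, even if monitoring is free.

## 6 Discussions

### 6.1 Many problem types

The *$\chi$-expectile* of Client's loss is the unique number $P$ with
$$\chi\sum_i\mu_i(l_i-P)^+=\delta\sum_i\mu_i(P-l_i)^+ .$$

**Proposition 4.** *Fix $N\ge2$ and $(\mu,l,c)$. For all $\chi$ sufficiently close to one,*
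$$g_\chi=W_N-\delta\mu_N(l_N-P).$$
*It is optimal to reveal fully, to price $a_j$ just below $l_j$ for $j<N$, and to price $a_N$ just below $P$.*

*Proof.* See Appendix A.5.

Expert prices $a_N$ as if he recommended it, when unmonitored, only to clients who do not need it. In equilibrium he also sells it to those who do. Their surplus, $\delta\mu_N(l_N-P)$, is the rent he concedes.

We do not determine the guarantee of price lists for $N\ge3$ at lower credibility. The next result bounds it from above.

### 6.2 Richer contracts

Part of the gap between $g_\chi$ and $\mathrm{ev}_\chi$ is due to the simplicity of price lists. To isolate the rest, we enlarge the set of contracts. We also allow any finite set of actions and any surplus function $s(t,a)$ with $s(t,a_0)=0$. Let $\pi_a(x)$ be the expected surplus from $a$, and $\pi=\max_a\pi_a$.

A *contract* assigns a finite menu of offers to each message. An offer specifies a lottery over actions, a price of either sign, and a nonnegative amount that Expert burns if Client chooses it. Each menu includes an *exit* offer: action $a_0$ at price zero, possibly with burning. Payoffs $e_m$ are net of burning, so $e_m\le\pi(x_m)$ still holds. Let $\hat g_\chi\ge g_\chi$ be the guarantee when a plan consists of a contract and an experiment.

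Fix $\xi$, let $M_\xi=\{m:\xi(m)>0\}$, and let $x_m^\sigma$ be the posterior under $\sigma$. For nonempty $B\subseteq M_\xi$, define
$$\varphi_\xi(B)=\min_{\sigma:T\to\Delta B}\ \max_{m\in B}\ \pi(x_m^\sigma),\qquad \varphi_\xi=\max_B\varphi_\xi(B).$$
In words, Expert confines manipulation to a set $B$, and manipulation within $B$ is as harmful as possible.

**Proposition 5.** *For every finite market and every $\chi\in(0,1)$,*
$$\hat g_\chi=\sup_\xi\Phi(\xi),\qquad\text{where}\quad \Phi(\xi)=\delta\varphi_\xi+\chi\sum_{m\in M_\xi}\xi(m)\min\{\varphi_\xi,\pi(x^0_m)\}.$$

*Proof.* See Appendix A.6.

**Corollary 2.** *In the credence goods market with $N=2$, $\hat g_\chi=\mathrm{ev}_\chi$ if $\chi\ge\chi^*$. If $\chi<\chi^*$, then*
$$\hat g_\chi=\max\{0,\pi_1(\underline q),\pi_2(\bar q)\}<\mathrm{ev}_\chi .$$

*Proof.* Let $Z=\max\{0,\pi_1(\underline q),\pi_2(\bar q)\}$, the maximum of $\pi$ on $[\underline q,\bar q]$. For every $\xi$ and $B$, we have $x(B)\in[\underline q,\bar q]$. By (2) and Lemma 2, $\Phi(\xi)\le\varphi_\xi\le Z$. Full revelation has $\varphi_\xi=Z$, attained by a singleton $B$.

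If $\chi<\chi^*$, then $Z<s_1$, and full revelation gives $\Phi=Z$. If $\chi\ge\chi^*$, then $Z=\pi_2(\bar q)\ge s_1$, and it gives $\Phi=W_2$. No plan does better, since the upper bound in Lemma 1 uses only $e_m\le\pi(x_m)$ and so applies to contracts. ∎

Thus these contracts can guarantee the profit of Hu and Lei's equilibrium with overtreatment. Below $\chi^*$, none of them can guarantee the profit $s_1$ of the honest equal-margin equilibrium.

## A Appendix

### A.1 Proof of Lemma 1

If Expert earns more than $s_1$, then $e>s_1$. Every manipulated message then has $\pi(x_m)>s_1$, so $\pi(x_m)=\pi_2(x_m)$. Expert's payoff is at most the mean of $\pi(x_m)$. This mean is the surplus of an allocation that assigns $a_2$ whenever Expert is non-credible, so it is at most $W_2$.

For attainment, use full revelation. Equal margins $r\in[0,s_1]$ with truthful reports give payoff $r$. If $W_2>s_1$, set $r_1=s_1$ and $r_2\in[s_1,\pi_2(\bar q)]$, and let non-credible Expert always report $m_2$. These payoffs cover $[s_1,W_2]$. In both cases, buying $a_i$ after $m_i$ is optimal for Client. ∎

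### A.2 Proof of Lemma 2

Let $z_m=(b_m,d_m)$. Choosing $\sigma$ supported on $B$ amounts to splitting $(\kappa,\kappa)$ into nonnegative vectors and adding them to the $z_m$, $m\in B$. Define
$$f(b,d)=d-L(\alpha)b,\qquad h(b,d)=b-d/L(\beta).$$
A nonzero nonnegative vector induces a posterior in $[\alpha,\beta]$ if and only if $f\ge0$ and $h\ge0$. At most one of these inequalities can fail.

First add $\big((-h(z_m))^+,(-f(z_m))^+\big)$ to each $z_m$. The resulting vectors $z'_m$ satisfy both inequalities. The remainder is $u=(\kappa-V_B(\beta),\kappa-U_B(\alpha))\ge0$.

If $f(u)\ge0$ and $h(u)\ge0$, add $u$ to any message in $B$. If $f(u)<0$, then $h(u)\ge0$, and $x(B)\ge\alpha$ gives $\sum_Bf(z_m')\ge-f(u)$. Splitting $u$ in proportion to $f(z'_m)$ preserves both inequalities. The case $h(u)<0$ is symmetric. ∎

### A.3 Proof of Proposition 2: the upper bound

Fix a plan with $w>\pi(q)\ge0$. Call a treatment *viable* if it is optimal for Client at some belief. A viable $a_j$ has $r_j\le s_j$. By symmetry, assume that $a_2$ has the largest margin among viable treatments. Then $r_2\ge w$.

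Treatment $a_2$ is optimal exactly on an interval $[\beta,1]$. Since $\pi_2(\beta)\ge r_2>\pi_2(q)$, we have $\beta>q$. Let $H=\{m:\xi(m)>0,\ x_m^0>\beta\}$.

**Claim 1.** *If $V(\beta)>\kappa$, then $w\le D_2$.*

*Proof.* The hypothesis says that $d_H/(b_H+\kappa)>L(\beta)$. Hence $\beta<q^+$ and $x(H)>\beta$. Lemma 2, applied to $H$ and $[\beta,1]$, gives an equilibrium in which $\sigma$ is supported on $H$ and Client buys $a_2$ there. Total surplus is at most $W_2$.

Split the event $\{m\in H\}$ into two parts. In the first, Expert is non-credible and $t=t_2$. This has probability $\delta q$ and gives Client $s_2-r_2$. The second has likelihood ratio $d_H/(b_H+\kappa)>L(\beta)$, so her expected payoff on it is nonnegative. Her expected payoff outside $H$ is also nonnegative. Since $r_2<\pi_2(q^+)$, her total payoff is at least $\delta q\,(s_2-\pi_2(q^+))$. Therefore
$$w\le W_2-\delta q\,\big(s_2-\pi_2(q^+)\big)=k_1s_1+(1-k_1)\pi_2(q^+).$$
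Together with $w\le r_2<\pi_2(q^+)$, this gives $w\le D_2$. ∎

Now assume $V(\beta)\le\kappa$. If $a_1$ were optimal at $\beta$, it would be optimal on $[0,\beta]$. Lemma 2 with $B=M$ would then give an equilibrium in which Client always buys $a_1$. Its payoff is $r_1\le\pi_1(q)$, a contradiction.

So $a_0$ is optimal exactly on an interval $[\alpha,\beta]$ with $\alpha<\beta$. There is no equilibrium without trade, so Lemma 2 implies
$$\alpha>q\quad\text{or}\quad U(\alpha)>\kappa. \tag{3}$$
By (2), $\alpha>q^-$. Hence $a_1$ is optimal on $[0,\alpha]$, and $r_1=\pi_1(\alpha)<\pi_1(q^-)$. By (3), the set $K=\{m:\xi(m)>0,\ x_m^0<\alpha\}$ is nonempty. We use $z_m$ and $f$ from A.2, and write $z_B=\sum_{m\in B}z_m$.

**Claim 2.** *If $V(\beta)\le\kappa$ and $r_1\ge0$, then $w\le\min\{\pi_1(q^-),s_2\}$.*

*Proof.* Use reports of type $t_1$ to lower every posterior in $H$ to exactly $\beta$. The remainder is $u=(\kappa-V(\beta),\kappa)$.

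Suppose $f(z_K+u)>0$. Then $U(\alpha)=-f(z_K)<f(u)\le\kappa$. All messages outside $K$ have $f\ge0$, so summing over messages also gives $q>\alpha$. This contradicts (3).

So $f(z_K+u)\le0$. Splitting $u$ over $K$ in proportion to $-f(z_m)$ keeps every posterior in $K$ at most $\alpha$. Let Client buy $a_1$ on $K$. On $H$, let her buy $a_2$ with probability $r_1/r_2$ and nothing otherwise. Elsewhere, let her buy nothing. This is an equilibrium with $e=r_1$. Thus $w\le r_1$, where $r_1<\pi_1(q^-)$ and $r_1\le r_2\le s_2$. ∎

This bound equals $D_1$. Its mirror image, $\min\{\pi_2(q^+),s_1\}$, is at most $D_2$.

**Claim 3.** *If $V(\beta)\le\kappa$ and $r_1<0$, then $w\le\Lambda_2$.*

*Proof.* If $\alpha\ge q^+$, then (2) and Lemma 2 put all posteriors in $[0,\alpha]$, which gives an equilibrium with payoff $r_1<0$. So $\alpha<q^+$ and $\pi_1(q^+)<0$. Thus $\Lambda_2$ is finite.

Let $B=\{m:\xi(m)>0\}\setminus K$. Take any equilibrium, and let $B'$ be its set of manipulated messages. Since $e>0$, their posteriors are at least $\beta$, so $f(z_{B'}+(\kappa,\kappa))\ge0$. As $f(z_B)\ge f(z_{B'})$, we get $x(B)\ge\alpha$. In particular $B\ne\emptyset$, since otherwise $x(B)=q<\alpha$.

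If $x(B)\le\beta$, Lemma 2 gives an equilibrium with no purchase on $B$ and $a_1$ on $K$. Its payoff is negative. So $x(B)>\beta$, which implies $x(H)>\beta$ and $H\neq\emptyset$.

Lemma 2 now gives an equilibrium with $\sigma$ supported on $H$, in which Client buys $a_2$ on $H$, $a_1$ on $K$, and nothing on $B\setminus H$. Using $r_2\le\pi_2(x(B))$ and the fact that $\pi_2$ is affine,
$$w\le\pi_2(q)+k_1b_K\big(r_1-\pi_2(0)\big)-k_2d_K(s_2-r_1)-\chi\,\xi(B\setminus H)\,r_2. \tag{4}$$
Since $w>\pi_2(q)$, we must have $r_1>\pi_2(0)$. Hence
$$w\le\pi_2(q)+k_1\big(\min\{0,\pi_1(q^-)\}-\pi_2(0)\big)=\Lambda_2 .\qquad ∎$$

The three claims cover all cases.

### A.4 Proof of Proposition 3

(i) By Proposition 1, $\chi>1/2$. Eventually $w>\max\{s_1,\pi(q)\}$. Then $r_2>s_1$, and any other action that Client takes yields at most $s_1$. So the plan falls under Claim 1 or Claim 3, with the indices unswapped.

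In both cases, every equilibrium has $e=r_2$. Under Claim 1, some posterior exceeds $\beta$ because $V(\beta)>\kappa$. Under Claim 3, suppose $0<e<r_2$. Then all manipulated messages have posterior $\beta$, and no posterior is higher. Letting Client buy nothing at $\beta$ gives an equilibrium with nonpositive payoff, a contradiction.

So Client buys $a_2$ whenever Expert is non-credible or the message is in $H$. Both claims provide an equilibrium with $\sigma$ supported on $H$. There we may break ties outside $H$ against Expert, so that those messages yield less than $r_2$. By (1), a worst equilibrium therefore manipulates no message outside $H$ that the experiment generates.

Consider a subsequence falling under Claim 1. The bounds in its proof apply to the worst equilibrium: total surplus is at most $W_2$, and Client's payoff is at least $W_2-D_2\ge W_2-g_\chi$. Their difference tends to $g_\chi$, so they converge to $W_2$ and $W_2-g_\chi$.

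Consider a subsequence falling under Claim 3. Since $w\to g_\chi\ge\Lambda_2$, inequality (4) forces $b_K\to1$, $d_K\to0$ and $\xi(B\setminus H)\to0$. Credible Expert thus sells the efficient treatment with probability tending to one. Total surplus again tends to $W_2$.

Finally, $s_1<g_\chi<\mathrm{ev}_\chi$ by Corollary 1, so $W_2=\mathrm{ev}_\chi>g_\chi$.

(ii) Here $g_\chi=\pi_2(q)>s_1$. Once $w>s_1$, Client must buy $a_2$ in the uninformative equilibrium, so $r_2\le\pi_2(q)$. Any other action she takes yields at most $s_1$. Since $w\to\pi_2(q)$, she buys $a_2$ with probability tending to one. Total surplus tends to $\pi_2(q)$, and her payoff to zero. ∎

### A.5 Proof of Proposition 4

Throughout, $\delta$ is small, and constants in $O(\cdot)$ depend only on $(\mu,l,c)$. We have $P=l_N-O(\delta)$ and
$$\chi\mu_N(l_N-P)=\delta\sum_{i<N}\mu_i(P-l_i). \tag{5}$$
Let $G=W_N-\delta\mu_N(l_N-P)$, so that $G=W_N-O(\delta^2)$. By (5),
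$$G=\chi\sum_{i<N}\mu_is_i+(\chi\mu_N+\delta)(P-c_N).$$

*Lower bound.* Reveal fully, with $p_j=l_j-\varepsilon$ for $j<N$ and $p_N=P-\varepsilon$. Then $r_N$ is the largest margin. By (5), under any $\sigma$, treatment $a_N$ gives Client at least $\varepsilon$ after $m_N$. Every other action gives her less. So $e=r_N$. An unmanipulated $m_j$ reveals $t_j$ and leads to $a_j$. Every equilibrium pays at least $G-\varepsilon$.

*Upper bound.* Suppose that some plan has $w>G$.

**Claim 4.** *We have $0\le l_N-p_N=O(\delta)$, and $0\le l_j-p_j=O(\delta^2)$ for $j<N$.*

*Proof.* Fix an equilibrium. Say that a *mismatch* occurs when type $t_i$ does not receive $a_i$. Total surplus exceeds $G=S-O(\delta)$, so mismatches have probability $O(\delta)$. Each $a_j$ is therefore bought with probability $\mu_j+O(\delta)$, which requires $p_j\le l_j$. Since profit is $S-O(\delta)$, we get $l_j-p_j=O(\delta)$ for all $j$.

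Conditional on $t_N$, Expert earns $s_N-O(\delta)$, so $e\ge s_N-O(\delta)$. Each manipulated message thus leads to $a_N$ with probability $1-O(\delta)$. Total surplus is then at most $W_N+O(\delta^2)$, less a positive constant times the probability that Expert is credible and a mismatch occurs. Since $w>W_N-O(\delta^2)$, both this probability and Client's payoff are $O(\delta^2)$.

For $j<N$, types other than $t_j$ therefore buy $a_j$ with probability $O(\delta^2)$. Client's expected payoff on the event that she buys $a_j$ equals $\Pr(t_j,a_j)(l_j-p_j)+O(\delta^2)$. It lies between zero and her total payoff. The claim follows. ∎

Claim 4 has two consequences for a belief that puts weight $\nu$ on $t_N$.

- (a) For some constant $C$, if $\nu>C\delta^2$, then $a_1,\dots,a_{N-1}$ all give Client a negative payoff.
- (b) If $a_N$ gives her a nonnegative payoff, then $\nu=1-O(\delta)$, and so $a_N$ is optimal.

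Define
$$\theta_m=\chi\sum_i\mu_i\,\xi(m\mid t_i)(l_i-p_N),\qquad J=\delta\sum_{i<N}\mu_i(p_N-l_i)>0 .$$
Let $H=\{m:\theta_m>0\}$ and $\Theta=\sum_{m\in H}\theta_m$.

**Claim 5.** *$\Theta>J$.*

*Proof.* Let $K$ consist of the messages with $\xi(m)>0$ whose $x^0_m$ puts weight at most $1/2$ on $t_N$. By (b), $K\cap H=\emptyset$.

In the equilibrium above, the messages after which $a_1$ is bought have probability at least $\mu_1-O(\delta)$ under $\xi$. By (a), their joint probability with $t_N$ is $O(\delta^2)$. Hence $\xi(K)\ge\mu_1-O(\delta)$.

Suppose $\Theta\le J$. Let each type other than $t_N$ report $m\in H$ with probability $\theta_m/J$. Spread all remaining reports, including those of $t_N$, over $K$ in proportion to $\xi(m)$.

On $H$, Client's payoff from $a_N$ is exactly zero. On $K$, the weight on $t_N$ lies between $\delta\mu_N$ and $\frac12+O(\delta)$. Every other sent message is unmanipulated, has weight above $1/2$ on $t_N$, and has $\theta_m\le0$. By (a) and (b), buying nothing is always optimal. This gives an equilibrium with zero profit, a contradiction. ∎

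Since $\Theta\le\chi\mu_N(l_N-p_N)$, Claim 5 and (5) imply $p_N<P$. Now let every type report $m\in H$ with probability $\theta_m/\Theta$. Client's payoff from $a_N$ at $m\in H$, weighted by the probability of $m$, is
$$\frac{\theta_m}{\Theta}\big(\Theta-J+\delta\mu_N(l_N-p_N)\big)>0 .$$
So she buys $a_N$ on $H$. As $r_N$ is the largest margin, any best responses elsewhere complete an equilibrium. Total surplus is at most $W_N$, and Client's payoff exceeds $\delta\mu_N(l_N-P)$. Hence $w<G$, a contradiction. ∎

### A.6 Proof of Proposition 5

Taking $B=M_\xi$ and using the convexity of $\pi$ shows that $\varphi_\xi\ge\pi(\mu)$. A one-message experiment has $\Phi=\pi(\mu)$. It therefore suffices to prove the next two claims. Fix $\xi$ and write $\varphi=\varphi_\xi$.

**Claim 6.** *Every contract has a continuation equilibrium paying at most $\max\{\pi(\mu),\Phi(\xi)\}$.*

*Proof.* Put $x_m^0=\mu$ for $m\notin M_\xi$. Order the messages by increasing $\pi(x_m^0)$, breaking ties in a fixed way. Call $m$ *weak* if $\pi(x^0_m)\le\varphi$.

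For each nonempty $B\subseteq M$, define $\sigma_B$ as follows. If $B$ contains a weak message, all types report the first message of $B$. Otherwise $B\subseteq M_\xi$, and $\sigma_B$ attains the minimum defining $\varphi_\xi(B)$.

For $\omega\in\Delta M$, let $B_u=\{m:\omega_m>u\}$ and
$$\sigma_\omega=\int_0^1|B_u|\,\sigma_{B_u}\,du,$$
where empty sets contribute zero. This is a reporting strategy supported within $B_0=\operatorname{supp}\omega$, and it is continuous in $\omega$. So are the posteriors $x_m(\omega)$. For $m\notin M_\xi$ we take $x_m(\omega)=\mu$, which is consistent with Bayes's rule because such a message receives only type-independent reports.

By Kakutani's theorem, there are $\omega$ and best responses to the $x_m(\omega)$ such that every message in $B_0$ maximizes $e_m$. With $\sigma_\omega$, these form an equilibrium. Messages outside $B_0$ are unmanipulated and yield at most $\min\{e,\pi(x_m^0)\}$. By (1), it suffices to show that either $e\le\pi(\mu)$, or $e\le\min\{\varphi,\pi(x_m^0)\}$ for every $m\in B_0$.

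Suppose $B_0$ has no weak message. A message $n$ maximizing $\omega_n$ lies in every nonempty $B_u$. Its posterior is then a mixture of beliefs with $\pi\le\varphi$. So $e\le\varphi<\pi(x^0_m)$ for all $m\in B_0$.

Otherwise, the first message $n$ of $B_0$ is weak. It is also first in every $B_u$ that contains it, so it receives only type-independent reports. Its posterior is a mixture of $x_n^0$ and $\mu$. Hence either $e\le\pi(\mu)$, or $e\le\pi(x^0_n)\le\min\{\varphi,\pi(x_m^0)\}$ for all $m\in B_0$. ∎

**Claim 7.** *For every small $\varepsilon>0$, some contract pays at least $\Phi(\xi)-\varepsilon$ in every continuation equilibrium.*

*Proof.* If $\varphi=0$, offer only exit without burning. Now let $0<\varepsilon<\varphi$.

*Choosing the set $B$.* Call $B\subseteq M_\xi$ *strong* if $\varphi_\xi(B)=\varphi$ and $\pi(x^0_m)\ge\varphi$ for all $m\in B$. A minimal set with $\varphi_\xi(B)=\varphi$ is strong. Indeed, a message with $\pi(x_m^0)<\varphi$ could be deleted if $|B|\ge2$. It also cannot form $B$ alone, because $\pi$ is convex and $\pi(\mu)\le\varphi$. Fix a maximal strong set $B$.

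By the minimax theorem, there is a probability vector $\lambda$ on pairs $(m,a)$, $m\in B$, with the following property. Writing $\psi_m(t)=\sum_a\lambda(m,a)(s(t,a)-\varphi)$,
$$\sum_{m\in B}\sum_t\mu(t)\big[\chi\xi(m\mid t)+\delta\sigma(m\mid t)\big]\psi_m(t)\ge0\quad\text{for all }\sigma:T\to\Delta B. \tag{6}$$
Conversely, (6) for any nonzero $\lambda\ge0$ implies $\varphi_\xi(B)\ge\varphi$. We also have
$$\psi_m\cdot x_n^0\le0\quad\text{for all }m\in B,\ n\in M_\xi\setminus B. \tag{7}$$
Otherwise $\pi(x_n^0)>\varphi$, and setting $\lambda(n,\cdot)=\lambda(m,\cdot)$ extends (6) to $B\cup\{n\}$. That set would be strong, contradicting maximality.

*The contract.* Fix $0<\gamma<\varepsilon\chi\min_{m\in B}\xi(m)$.

After $m\in B$, offer exit and each treatment at margin $\varphi-\varepsilon$, with no burning. After $m\notin M_\xi$, offer only exit, with positive burning.

After $n\in M_\xi\setminus B$, make a *main offer*. It consists of a full-support lottery $y$ whose surplus at $x^0_n$ exceeds $r=\pi(x_n^0)-\varepsilon$, sold at margin $r$. Expert burns the amount that leaves him $\min\{\varphi,\pi(x^0_n)\}-\varepsilon$. Also offer exit and, for each treatment $a$ and each sign, the lottery $y\pm\tau(\mathbf 1_a-\mathbf 1_{a_0})$ at margin $r\pm\tau\pi_a(x^0_n)+\tau\gamma$. Here $\tau>0$ is small. On all offers but the main one, Expert burns enough to make a loss.

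The main offer is uniquely optimal at $x^0_n$. It is optimal at $x$ only if
$$|\pi_a(x)-\pi_a(x_n^0)|\le\gamma\quad\text{for all }a. \tag{8}$$

*Its equilibria.* Take any equilibrium, and let $\Pr(m)$ be the probability of message $m$. Messages in $B$ yield no loss, so $e\ge0$. A manipulated message $n\notin B$ must therefore lie in $M_\xi$ and have a posterior satisfying (8).

The non-credible reports of $n$ have joint type distribution $\Pr(n)x_n-\chi\xi(n)x_n^0$. By (7) and (8), its inner product with any $\psi_m$ is at most $\gamma\Pr(n)$. Redirect all such reports to one message of $B$ and apply (6). This gives, for the original equilibrium,
$$\sum_{m\in B}\Pr(m)\,\psi_m\cdot x_m\ge-\gamma .$$
If $\pi(x_m)\le\varphi-\varepsilon$ for all $m\in B$, the left side would be at most $-\varepsilon\chi\min_{m\in B}\xi(m)<-\gamma$. So Client strictly prefers to buy after some $m\in B$, and $e=\varphi-\varepsilon$.

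Every manipulated message thus yields $\varphi-\varepsilon$. Every unmanipulated $m\in M_\xi$ yields $\min\{\varphi,\pi(x_m^0)\}-\varepsilon$. By (1), Expert's payoff is at least $\Phi(\xi)-\varepsilon$. ∎
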